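# How Much Must a Deterministic Nature Hide?

Claude

*Autonomous unpublished manuscript*

## Superlinear Lower Bounds for Pseudorandomness from One-Way Functions

**Abstract.** Outcome indistinguishability gives meaning to individual probabilities even when outcomes are deterministic: a probabilistic model stands as long as no efficient auditor refutes it. If the deterministic law is itself efficient, this possibility rests on cryptography, and the secret that the law must hide is the seed of a pseudorandom generator. Whether every one-way function on $n$ bits yields a generator whose seed is nearly linear in $n$ has been open since the work of Håstad, Impagliazzo, Levin and Luby.

We answer this question negatively for fully black-box constructions. Every such construction needs a seed of $\Omega(n^{3/2}/\log n)$ bits and makes $\Omega(n^{3/2}/\log^2 n)$ calls to the function. Both bounds allow adaptive calls and free public randomness. To our knowledge, no superlinear bound was known for either resource. The proof builds an auditor that detects the determinism of any law with a short secret, yet gives no help in inverting the underlying function.

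## 1 Introduction

A predictor may announce a probability of one half for an outcome that is in fact fully determined. Dwork, Kim, Reingold, Rothblum and Yona [DKRRY21] proposed a standard under which such a prediction can still be right. A predictor is *outcome indistinguishable* (OI) if efficient auditors cannot tell outcomes drawn according to its predictions from those produced by Nature. For example, if Nature computes outcomes with a pseudorandom function on a large uniform population, then the constant predictor $1/2$ withstands any polynomial number of observations.

In this example, Nature follows an efficient law and hides only a short parameter. Such laws exist exactly when one-way functions do [GGM86, IL89, HILL99]. Qualitatively, then, we know what it takes for determinism to be unobservable. We study the quantitative question: *given a function that is hard to invert on $n$ bits, how long a secret does Nature need?*

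This is the question of the seed length of pseudorandom generators built from arbitrary one-way functions, a central open problem in pseudorandomness (see [Vad12, Chapter 7]). The best constructions use a seed of $\tilde O(n^3)$ bits and $\tilde O(n^3)$ calls to the function [HRV13, VZ12, MP23]. The best lower bound we know of is $\Omega(n/\log n)$ calls [HS12]. It leaves open the possibility that both costs are nearly linear, as they are for *regular* functions, whose images all have the same number of preimages [HHR06].

### 1.1 Randomness Certified by Hardness

**Basic notation.** A *generator* $G$ is a deterministic algorithm that makes at most $q$ adaptive calls to a function $f:\{0,1\}^n\to\{0,1\}^n$. It receives a public input $s$, drawn from a fixed distribution, and a uniform secret seed $v\in\{0,1\}^N$. It outputs $\ell>N$ bits. In the OI setting, $s$ lists the sampled individuals and the output lists their outcomes.

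An *auditor* is a Boolean function $D(s,w)$. Its *advantage* is
$$\Pr[D(s,G^f(s,v))=1]-\Pr[D(s,\tilde w)=1],$$
where $\tilde w$ is uniform unless another model of the outcomes is specified.

**Definition (Black-box security).** A *$T$-reduction* for $G$ is an oracle algorithm $\mathsf{Inv}$ that makes at most $T$ queries and has the following property. For every $f$, and every $D$ with advantage at least $1/40$, the algorithm $\mathsf{Inv}^{f,D}(f(x))$ finds a preimage of $f(x)$ with probability greater than $40/T$ over a uniform $x$.

A fully black-box construction [RTV04] has a $T$-reduction with $T=\mathrm{poly}(n)$. All the constructions cited above are of this kind. We place no limit on the running time of $G$ or of $\mathsf{Inv}$.

### 1.2 Our Contributions

Throughout, $N$, $\ell$, $q$ and the length of $s$ are polynomially bounded in $n$. Our first result rules out short seeds, whatever the polynomial number of calls.

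**Theorem 1 (Seed length).** *If $G$ has a $T$-reduction with $T\le 2^{\sqrt n/500}$, then $N=\Omega(n^{3/2}/\log n)$.*

The second rules out few calls, whatever the polynomial seed length.

**Theorem 2 (Calls).** *If $G$ has a $\mathrm{poly}(n)$-reduction, then $q=\Omega(n^{3/2}/\log^2 n)$.*

Our auditor accepts few strings, so it refutes any model with enough entropy. This gives a statement about multiple-sample OI at the lowest level of the hierarchy of [DKRRY21], where auditors have no access to the predictor.

**Corollary 3 (Informal).** *Suppose Nature computes each outcome deterministically from the individual and an $N$-bit secret, using $f$. Let $\tilde p$ be any predictor with values in $[\gamma,1-\gamma]$, where $\gamma\ge1/\mathrm{poly}(n)$. Unless $N=\Omega(n^{3/2}/\log n)$, no black-box reduction from the one-wayness of $f$ shows that $\tilde p$ is OI against $\lceil (N+1)/\gamma\rceil$ samples.*

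**Discussion.** The theorems separate arbitrary one-way functions from regular ones by a polynomial factor in both resources. They also show that a black-box construction cannot preserve the security parameter: a seed of $N$ bits can draw on the hardness of inputs of only $\tilde O(N^{2/3})$ bits. Some bound on $T$ is necessary, since exponentially hard functions do yield nearly linear seeds [HRV13].

We do not close the gap between the exponents $3/2$ and $3$. We also do not treat reductions that use the code of $f$ or $D$, or that receive advice depending on them.

### 1.3 Technical Overview

Call the outputs of $f$ *labels*. A reduction holds a label $u$ and wants a preimage. An auditor is useless to it if, on every string, the verdict barely depends on where the preimages of $u$ are randomly placed. We construct an auditor with this property that nevertheless recognizes the outputs of $G$.

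**Two harmless kinds of calls.** Consider a label $u$ in a true computation of $G$ with output $w$. Imagine redrawing the preimages of $u$ and counting the computations that produce $w$ through $u$. If this count almost surely collapses, then the auditor can safely verify the call, because a random challenge is unlikely to fit there. If $u$ has so many preimages that their locations do not affect the count, then the auditor can leave the call unverified. Known security proofs operate at the boundary between these two cases.

**Avoiding the boundary.** We choose $f$ so that the logarithm of the preimage size of a random image is roughly geometric, with scale $\lambda\approx n/\log n$. An $N$-bit seed supports only $k=O(N/n)$ calls of the second kind. An isolation argument then puts every call, and every set of calls, at least $E$ bits from the boundary with probability $e^{-O(Ek/\lambda)}$.

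**Checking the margin safely.** A reduction may submit atypical strings, so the auditor must check this margin. The check counts computations through $u$. That count depends on $f$ and could itself help to invert another label $u'$. We therefore discount computations according to a count through $\{u,u'\}$, and continue recursively. The short seed makes all counts negligible after $k$ levels.

The main difficulty is that rare, large changes in different counts can multiply. We prevent this by averaging over random erasures of labels at every level. Errors then grow by only a polynomial factor per level, so a margin of $E=O(k\log n)$ suffices. The constraint $Ek\lesssim\lambda$ gives $k\approx\sqrt n/\log n$.

**Few calls.** If $G$ makes few calls, then one of two things happens. Either its counts decay as though the seed were short, or its outputs lose so much entropy on a function with a small range that a simpler auditor succeeds.

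### 1.4 Broader Context and Related Notions

**Prediction and pseudoentropy.** OI and multicalibration are closely tied to the complexity-theoretic regularity lemma, and they yield characterizations of pseudoentropy [TTV09, DLLT23, CDV24]. Those results show that hardness produces apparent entropy. We bound the cost of going all the way from hardness to pseudorandom bits.

**Lower bounds.** Gennaro, Gertner, Katz and Trevisan [GGKT05] bounded the stretch obtainable per call. The closest work to ours is that of Holenstein and Sinha [HS12]. Their oracle, in the tradition of Simon [Sim98], answers only when it is safe to do so. Their bound holds already for regular functions, where it is essentially tight.

Section 5 adapts two of their ideas: a dichotomy involving functions of small range, and polynomial concentration in the style of [KV00]. The simpler auditor in that section is a variant of the attack of [GGKT05]. Chen, Göös, Vadhan and Zhang [CGVZ18] proved a quadratic bound for entropy flattening. That bound concerns one step of the known constructions and does not constrain arbitrary generators.

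**Other ingredients.** Lemma 4.1 is a version, with margins, of the isolation lemma [MVV87], proved by the injection method of Ta-Shma [TS15]. Our hard functions need a long tail of preimage sizes: nearly linear seeds suffice when a sufficiently noticeable fraction of inputs have maximal preimage size [YGLW15].

**Organization.** Section 2 states the formal theorem and shows that stable auditors do not help to invert. Section 3 constructs a stable auditor. Section 4 shows that it accepts true outputs and treats short seeds. Section 5 treats generators that make few calls.

## 2 Auditors That Do Not Help to Invert

Fix a constant $b\ge1$ such that $N,\ell,q,|s|\le n^b$, and let $n$ be sufficiently large in terms of $b$. We write $\log$ for the base-two logarithm.

**Theorem 2.1.** *There is $c=c(b)>0$ for which the following holds. Suppose that $n\le T\le2^{\sqrt n/500}$ and*
$$\min\{N,\ q\log T\}\le c\,n^{3/2}/\log n .$$
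*Then there is a distribution over pairs $(f,D)$ such that:*

*(a) The expected advantage of $D$ is at least $1/20$. This holds against every model that generates $\tilde w$ from $(s,f)$ and fresh coins, and gives each string conditional probability at most $2^{-(N+1)}$.*

*(b) Every algorithm making at most $T$ queries to $f$ and $D$ inverts $f$ with probability at most $1/T$, on average over $(f,D)$.*

*Proof of Theorems 1 and 2 and Corollary 3.* We may assume $T\ge n$. By (a), $D$ has advantage at least $1/40$ with probability at least $1/40$. A $T$-reduction would therefore invert with probability greater than $1/T$, contradicting (b).

For the corollary, let $s$ consist of $\ell=\lceil(N+1)/\gamma\rceil$ sampled individuals, and let $G$ output their outcomes. The predictor gives every outcome vector probability at most $(1-\gamma)^\ell\le2^{-(N+1)}$, so the same argument applies. ∎

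**Parameters.** Set
$$Q=n^{b+1},\qquad k=\Big\lfloor\frac{\sqrt n}{400\log Q}\Big\rfloor,\qquad B=Q^{10k},\qquad E=4\lceil25k\log Q\rceil,\qquad m=4\lfloor n/8\rfloor .$$
Then $q\le Q/n$, $T\le Q^k$, $2^E\ge Q^{100k}$ and $E=O(\sqrt n)$. Elements of $\{0,1\}^n$ are *points*. Elements of $\Sigma=\{0,1\}^m$, padded to $n$ bits, are *labels*.

**Random functions.** We first draw a distribution $\mu$ on $\Sigma$, always with $\max_u\mu(u)\le2^{-m/2}$. We then draw the values $f(x)\sim\mu$ independently. Finally, we form a partial function $h$ by erasing each point of $f$ independently with probability $1/Q$.

For a set $V$ of labels, write $\mu^V=\prod_{u\in V}\mu(u)$. For a partial function $g$, write $g-V$ for the result of erasing every point whose label lies in $V$.

Fix $V$ and condition on $\mu$ and $h-V$. Different points remain independent. Since each point is undefined in $h-V$ with probability at least $1/Q$,
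$$\Pr[f(x)=u\mid\mu,\ h-V]\le Q\mu(u)\qquad\text{for all }x\text{ and all }u\in V. \tag{1}$$

**Rules.** A *rule* is a function $\phi(s,w,g)\in[0,1]$, which may also depend on $\mu$. To obtain its auditor, draw independent uniform thresholds $\theta_{s,w}\in[0,1]$ once, and set $D(s,w)=1$ when $\theta_{s,w}<\phi(s,w,h)$.

**Definition 2.2 (Stability).** An *insertion* into a partial function $g$ consists of a label $u$ that $g$ does not take, and a random set $A$ of points where $g$ is undefined, with $\Pr[x\in A]\le Q\mu(u)$ for every $x$. Let $g^+$ extend $g$ by mapping $A$ to $u$. The rule is *stable at $g$* if, for every insertion and all $s,w$,
$$\mathbb E_A\,|\phi(s,w,g^+)-\phi(s,w,g)|\le T^{-3}.$$

**Lemma 2.3.** *Suppose that, with probability at least $1-2^{-n}$, the rule is stable at every restriction of $f$. Then its auditor satisfies Theorem 2.1(b).*

*Proof.* Replace the challenge $f(x)$ by a label $u\sim\mu$ that is independent of $f$ given $\mu$. This changes the experiment in total variation by at most
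$$\mathbb E\sum_u\big|2^{-n}|f^{-1}(u)|-\mu(u)\big|\le\mathbb E\sum_u\sqrt{2^{-n}\mu(u)}\le2^{-n/4}.$$

Let $h_0=h-\{u\}$. Obtain $f_0$ from $f$ by redrawing each value equal to $u$ from $\mu$ conditioned on differing from $u$. Given $(\mu,u,h_0)$, the function $f_0$ is independent of the pair of sets $(h^{-1}(u),f^{-1}(u))$.

Condition on $(\mu,u,h_0,f_0)$. By (1), $h$ is the result of an insertion into $h_0$. Except with probability $2^{-n}$, the rule is stable at $h_0$.

Run the algorithm on $u$ with $f_0$ in place of $f$, and with the auditor that uses $h_0$ and the same thresholds. This run is independent of the two sets. By (1), it queries or outputs a point of $f^{-1}(u)$ with probability at most $(T+1)Q2^{-m/2}$. Each new query to the auditor is chosen before its threshold is read, so the two auditors disagree on it with probability at most $T^{-3}$.

If none of these events occurs, the real run is identical to this one and fails to invert. The success probability is therefore at most
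$$2^{-n/4}+2^{-n}+(T+1)Q2^{-m/2}+T^{-2}\le1/T.\qquad∎$$

## 3 Constructing a Stable Auditor

We may assume that $G$ always makes exactly $q\ge1$ calls, at distinct points. All objects in this section depend on $s$, which we suppress.

### 3.1 Explanations

A *transcript* is a tuple $\tau=(v;y_1,\dots,y_q)$ consisting of a seed and $q$ distinct labels. Running $G$ with these answers determines the points $x_1,\dots,x_q$ and an output. Write $L(\tau)=\{y_1,\dots,y_q\}$. Fix a family $\mathcal T$ of transcripts that does not depend on $\mu$ or $f$. For short seeds, $\mathcal T$ will contain all transcripts.

An *explanation* is a pair $e=(\tau,Y)$ with $\tau\in\mathcal T$, $Y\subseteq L(\tau)$ and $|Y|\le k$. For a set $W$ of labels, let $\mathcal E_W(w,g)$ be the set of explanations with output $w$ such that
$$W\subseteq L(\tau)\setminus Y,\qquad\text{and}\qquad g(x_i)=y_i\ \text{ whenever }y_i\notin Y\cup W .$$
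We call the labels in $Y$ *free*, those in $W$ *pinned*, and the other labels of $\tau$ *checked*. Define
$$Z_W(w,g)=\sum_{(\tau,Y)\in\mathcal E_W(w,g)}\mu^{Y\cup W}.$$
Restricting $g$ can only decrease $Z_W$.

We will use two counting bounds:
$$\sum_wZ_W(w,g)\le2^NQ^kq^{|W|}\mu^W,\qquad\qquad\sum_{|W|\le k}\sum_wZ_W(w,g)\le2^NQ^{2k}. \tag{2}$$
For the first, fix the seed, the set of free positions (at most $Q^k$ choices), and the position of each pinned label. Run $G$, answering free positions with samples from $\mu$ and checked positions with $g$. Each explanation under consideration arises with probability $\mu^Y$, so these numbers sum to at most one. For the second bound, fix the two sets of positions and sample the pinned labels too.

**Definition 3.1.** A partial function $g$ is *thin* if $Z_W(w,g)\le2^{mk/16-m|W|/4}$ for all $s,w,W$.

Every restriction of a thin function is thin.

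### 3.2 The Weights

A *scale* is a power of two $z\in[2^{-E},2^{mk}]$. There are at most $n^2$ scales. If $z\ge2^{E/4}$, let $\mathcal E^z_W=\mathcal E_W$. At smaller scales, let $\mathcal E^z_W$ contain only the explanations with no free labels.

Fix $w$ and $z$, and omit them where possible. We define weights for $e=(\tau,Y)\in\mathcal E^z_W(g)$ by downward induction on $|W|$. If $|W|=k$, set $\omega_W(e,g)=1$. If $|W|<k$, set
$$a_W(e,g)=\min_{u\in L(\tau)\setminus(Y\cup W)}\omega_{W\cup\{u\}}(e,g),$$
$$C_W(g)=1+\frac{B^{|W|}}{z}\sum_{e'=(\tau',Y')\in\mathcal E^z_W(g)}\mu^{Y'\cup W}\,a_W(e',g),$$
$$\omega_W(e,g)=\mathbb E_U\left[\frac{a_W(e,g-U)}{C_W(g-U)}\ \middle|\ U\cap L(\tau)=Y\cup W\right].$$
An empty minimum equals $1$. The random set $U$ contains each label independently with probability $1/Q$. The conditioning ensures that $e\in\mathcal E^z_W(g-U)$.

All weights lie in $(0,1]$. Both $\omega_W(e,g)$ and $a_W(e,g)$ depend on $g$ only through $g-(Y\cup W)$.

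Our rule is
$$\phi(s,w,g)=\max_z\Big(1-\frac1{C_\emptyset(g)}\Big). \tag{3}$$

The next lemma says that the weights cap every pinned count, but hardly discount an explanation whose pinned counts are already small.

**Lemma 3.2.** *Let $g$ be thin, and put $\Gamma=2Q^{2k}$.*

*(i) For $|W|\le k$,*
$$\sum_{e=(\tau,Y)\in\mathcal E^z_W(g)}\mu^{Y\cup W}\omega_W(e,g)\le\Gamma zB^{-|W|}.$$

*(ii) Let $e=(\tau,Y)\in\mathcal E^z_\emptyset(g)$. If $Z_W(w,g)\le zB^{-|W|}/k$ for every nonempty $W\subseteq L(\tau)\setminus Y$, then $a_\emptyset(e,g)\ge1/3$.*

*Proof.* (i) If $|W|=k$, thinness bounds the sum by $2^{-3mk/16}\le2^{-E}B^{-k}$.

Suppose $|W|<k$. The event $U\cap L(\tau)=Y\cup W$ has probability at least $Q^{-2k}(1-1/Q)^q\ge1/\Gamma$. Removing the conditioning bounds the sum by
$$\Gamma\ \mathbb E_U\sum_{e\in\mathcal E^z_W(g-U)}\mu^{Y\cup W}\frac{a_W(e,g-U)}{C_W(g-U)}\le\Gamma zB^{-|W|}.$$

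(ii) For each $W$ in the hypothesis with $|W|<k$, we have $C_W\le1+1/k$ at every restriction of $g$. By downward induction, $\omega_W(e,\cdot)\ge(1+1/k)^{-(k-|W|)}$ at every restriction where it is defined. Finally, $(1+1/k)^k<3$. ∎

### 3.3 Stability and Soundness

**Proposition 3.3.** *The rule (3) is stable at every thin $g$.*

*Proof.* Fix $w$ and $z$. Let $\varepsilon_j=2Q^{2(k-j)}\Gamma/B$. We prove the following claims by downward induction on $j=|W|$, for every thin $g$ and every insertion $(u,A)$ into $g$.

1. For $e\in\mathcal E^z_W(g)$, the ratio $\rho=\omega_W(e,g^+)/\omega_W(e,g)$ satisfies $\rho\ge1/Q$ and $\mathbb E|\rho-1|\le\varepsilon_j$.
2. If $j<k$ and $u\notin W$, then $\mathbb E|C_W(g^+)/C_W(g)-1|\le\varepsilon_j$.

The case $j=k$ is immediate. If $u\in W$, the weights at $W$ do not change. So assume that $j<k$ and $u\notin W$.

*Old explanations.* For $e\in\mathcal E^z_W(g)$, let $\alpha_e=a_W(e,g^+)/a_W(e,g)$. This lies between the least and greatest of at most $q$ ratios from level $j+1$. Hence
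$$\alpha_e\ge1/Q,\qquad\mathbb E|\alpha_e-1|\le q\varepsilon_{j+1}.$$

*New explanations.* Suppose $e=(\tau,Y)$ lies in $\mathcal E^z_W(g^+)$ but not in $\mathcal E^z_W(g)$. Since labels are distinct, it has exactly one checked call $(x,u)$, and $x\in A$. Thus $e\in\mathcal E^z_{W\cup\{u\}}(g)$, and
$$a_W(e,g^+)\le\omega_{W\cup\{u\}}(e,g^+)=\omega_{W\cup\{u\}}(e,g).$$
The event $x\in A$ has probability at most $Q\mu(u)$. By Lemma 3.2(i), the expected contribution of new explanations to $C_W(g^+)$ is at most
$$\frac{B^j}{z}\cdot Q\cdot\Gamma zB^{-j-1}=\frac{Q\Gamma}B .$$

Let $\beta=C_W(g^+)/C_W(g)$. Since $C_W(g)\ge1$, these estimates give
$$\beta\ge1/Q,\qquad\mathbb E|\beta-1|\le q\varepsilon_{j+1}+Q\Gamma/B .$$
This proves the second claim. Using $2q\le Q/2$, we also obtain
$$\mathbb E\Big|\frac{\alpha_e}\beta-1\Big|\le Q\,\mathbb E\big[|\alpha_e-1|+|\beta-1|\big]\le\frac{Q^2}2\varepsilon_{j+1}+\frac{Q^2\Gamma}B\le\varepsilon_j. \tag{4}$$

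*Averaging over erasures.* Fix $e=(\tau,Y)\in\mathcal E^z_W(g)$. If $u\in Y$, its weight does not change. Otherwise $u\notin L(\tau)$, because $g$ does not take the value $u$.

Consider the expectation over $U$ that defines $\omega_W$. When $u\in U$, the insertion leaves the integrand unchanged. When $u\notin U$, inequality (4) applies to the insertion into the thin function $g-U$. Averaging gives $\mathbb E|\rho-1|\le\varepsilon_j$. Moreover, the event $u\in U$ has probability $1/Q$ and is independent of $g-U$. This event alone gives $\rho\ge1/Q$, which completes the induction.

For $C,C'\ge1$ we have $|1/C'-1/C|\le|C'/C-1|$. Summing the second claim at $W=\emptyset$ over all scales bounds the expected change in $\phi$ by
$$n^2\varepsilon_0=4n^2Q^{-6k}\le T^{-3}.\qquad∎$$

**Proposition 3.4.** *For every $s$, $\ \sum_w\phi(s,w,h)\le(1+o(1))2^N$.*

*Proof.* A scale below $2^{E/4}$ contributes only when $w$ is in the image of $G^f(s,\cdot)$. There are at most $2^N$ such strings. Any other scale contributes at most $C_\emptyset-1\le Z_\emptyset(w,h)/z$. By (2), these contributions sum, over all strings and scales, to at most $2^N\cdot2Q^k2^{-E/4}$. ∎

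## 4 Recognizing Nature's Outcomes

**Irregular functions.** Let $R=m/4$ and $\lambda=R/\ln Q$. For each label $u$, independently draw $r_u\in\{0,\dots,R\}$ with
$$\Pr[r_u=j]\ \propto\ 2^{-j}e^{-j/\lambda},\qquad\text{and set}\qquad\mu(u)=\frac{2^{r_u}}{\sum_{u'}2^{r_{u'}}}.$$
We will use the bounds
$$\mu(u)\le2^{r_u-m}\le2^{-3m/4},\qquad\mathbb E\,2^{r_u}\le R+1\le n,\qquad2Ek/\lambda\le0.01. \tag{5}$$
A call favors each label in proportion to $2^{r_u}$. The exponent of its answer therefore has, approximately, the *truncated geometric* law proportional to $e^{-j/\lambda}$ on $\{0,\dots,R\}$.

### 4.1 Isolation with a Margin

**Lemma 4.1.** *Let $L$ be a finite set, and let $M_V\ge0$ for $V\subseteq L$, with $M_\emptyset>0$. Draw $(r_u)_{u\in L}$ independently from the truncated geometric law. Put $\zeta_V=M_V\prod_{u\in V}2^{r_u}$. Let $Y$ maximize $2^{E|V|}\zeta_V$, with ties broken by a fixed order. Call $r$ isolating if $|Y|\le k$ and*
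$$\zeta_V\le2^{-E|V\triangle Y|}\zeta_Y\qquad\text{for all }V\subseteq L. \tag{6}$$
*Then*
$$\Pr[r\text{ is isolating}]\ge e^{-2Ek/\lambda}\,\Pr\big[|Y|\le k\text{ and }\max_ur_u\le R-2E\big].$$

*Proof.* Take $r$ in the event on the right, and form $r'$ by adding $2E$ to each coordinate in $Y$. This multiplies $\zeta_V/\zeta_Y$ by $2^{-2E|Y\setminus V|}\le1$. So $Y$ is also the selected maximizer for $r'$, and the map $r\mapsto r'$ is injective.

Before the change, $\zeta_V/\zeta_Y\le2^{E|Y\setminus V|-E|V\setminus Y|}$. Hence (6) holds after it. Finally, $\Pr[r']=e^{-2E|Y|/\lambda}\Pr[r]$. ∎

### 4.2 True Outputs Are Accepted

Let $\tau$ record the true computation $G^f(s,v)$, and let $w$ be its output. Its labels are distinct except with probability at most $q^22^{-3m/4}=o(1)$.

**Proposition 4.2.** *Draw $f$ from the irregular distribution, and suppose it is thin with probability $1-o(1)$. Then*
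$$\mathbb E\,\phi(s,w,h)\ge0.99\Pr[\tau\in\mathcal T]-o(1).$$

*Proof.* We isolate a set $Y$ of labels, show that $(\tau,Y)$ has constant weight, and then show that many other explanations do too.

**Step 1: isolating the free labels.** Suppose $\tau\in\mathcal T$, and write $L=L(\tau)$. For every label $u$, put
$$\bar\mu(u)=\frac{2^{r_u}}{\sum_{u'\notin L}2^{r_{u'}}}.$$
For any set $V$ of at most $q$ labels, $\mu^V\le\bar\mu^V\le(1+o(1))\mu^V$.

Define a background function $\bar f$. It agrees with $f$, except at points outside $\tau$ whose label lies in $L$. At those points, redraw the label from $\mu$ conditioned on avoiding $L$.

Given $(r,\tau,\bar f)$, the function $f$ agrees with $\bar f$ on the points of $\tau$. At every other point, independently, it overwrites $\bar f$ with each $u\in L$ with probability $\mu(u)$.

The joint probability of $(r,\tau,\bar f)$ is
$$\Pr[r]\cdot2^{-N}\mu^L\prod_{x\text{ outside }\tau}\bar\mu(\bar f(x)).$$
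Condition on $\tau$, $\bar f$ and $(r_u)_{u\notin L}$. The law of $(r_u)_{u\in L}$ is then proportional to
$$\prod_{u\in L}e^{-r_u/\lambda}\cdot\Big(\sum_u2^{r_u}\Big)^{-q}.$$
The last factor varies by a ratio of at most $(1+q2^{R-m})^q=1+o(1)$. So, up to $o(1)$ in total variation, these exponents are independent and truncated geometric.

For $V\subseteq L$, define
$$\zeta_V=\sum_{\substack{(\tau',Y')\in\mathcal E_V(w,\bar f)\\ Y'\cap L=\emptyset}}\bar\mu^{Y'\cup V}.$$
Under the conditioning, this has the form required by Lemma 4.1. The explanation $(\tau,\emptyset)$ gives $\zeta_\emptyset\ge1$. Let $Y$ be the set selected by the lemma. It is determined by $(r,\tau,\bar f)$.

Given $(r,\tau,\bar f)$, the partial function $h$ fails to agree with $\bar f$ at any one point with probability at most $2/Q$. Each explanation counted by $\zeta_Y$ therefore lies in $\mathcal E_Y(w,h)$ with probability at least $1-2/n$. By Markov's inequality applied to the lost mass,
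$$Z_Y(w,h)\ge\zeta_Y/3 \tag{7}$$
except with probability $o(1)$. Also, $h$ agrees with every call of $\tau$ except with probability $o(1)$.

When (7) holds and $f$ is thin,
$$1\le2^{E|Y|}\zeta_Y\le3\cdot2^{E|Y|+mk/16-m|Y|/4}.$$
Since $E=o(m)$, this forces $|Y|\le k$ and $\zeta_Y\le2^{mk}$. Some $r_u$ with $u\in L$ exceeds $R-2E$ with probability at most $qe^{-(R-2E)/\lambda}+o(1)=o(1)$.

Now apply Lemma 4.1 for each conditioning, and average. By (5), with probability at least $0.99\Pr[\tau\in\mathcal T]-o(1)$, we have $\tau\in\mathcal T$ and the exponents are isolating. We work on this event from now on, discarding the exceptional events above.

Let $z$ be the largest power of two that is at most $2^{-E/2}\zeta_Y$. Inequality (6) at $V=\emptyset$ gives $\zeta_Y\ge2^{E|Y|}$. Thus $z$ is a scale, and $z\ge2^{E/2}$ whenever $Y\ne\emptyset$. In particular, $(\tau,Y)\in\mathcal E^z_\emptyset(w,h)$.

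**Step 2: the true explanation has constant weight.** Condition on $(r,\tau,\bar f)$, and fix a nonempty $W\subseteq L\setminus Y$. Consider an explanation $(\tau',Y')$ that lies in $\mathcal E_W(w,f)$ with positive conditional probability. Let $J$ be the set of its checked labels whose calls disagree with $\bar f$. Then $J\subseteq L$, and that probability is at most $\mu^J$.

Put $V=W\cup J\cup(Y'\cap L)$. The expected contribution of this explanation to $Z_W(w,f)$ is at most the term of $(\tau',Y'\setminus L)$ in $\zeta_V$. Each such term is charged at most $Q^k$ times, once for each choice of $Y'\cap L$. By (6),
$$\mathbb E\,Z_W(w,f)\le Q^k\sum_{W\subseteq V\subseteq L}\zeta_V\le Q^k(1+2^{-E})^q\,2^{-E|W|}\zeta_Y\le4Q^k2^{E/2-E|W|}z .$$

By Markov's inequality and a union bound, the probability that some such $W$ has $Z_W(w,f)>zB^{-|W|}/k$ is at most
$$4kQ^k2^{E/2}\sum_{j\ge1}\big(qB2^{-E}\big)^j=o(1).$$
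Outside this event, Lemma 3.2(ii) gives $a_\emptyset((\tau,Y),h)\ge1/3$.

**Step 3: many explanations have constant weight.** We bound one more exceptional event, this time in the unconditioned experiment. For a scale $z'$, a string $w'$ and a set $V$ of at most $k$ labels, define
$$\mathcal G(z',w',V)=\big\{\tau':\ (\tau',V)\in\mathcal E^{z'}_\emptyset(w',h)\text{ and }a_\emptyset((\tau',V),h)\ge1/3\big\},$$
where the weights are computed for $w'$ at scale $z'$. Call the triple *deficient* if
$$\mu^V|\mathcal G(z',w',V)|\le2^{-E/4}Z_V(w',h).$$

Both $\mathcal G(z',w',V)$ and $Z_V(w',h)$ are determined by $\mu$ and $h-V$. Given these, (1) shows that any particular member of $\mathcal G(z',w',V)$ is the true transcript with probability at most $2^{-N}Q^k\mu^V$. So the probability that $\tau$ belongs to the set of some deficient triple is at most
$$2^{-N}Q^k2^{-E/4}\ \mathbb E\sum_{z',w',V}Z_V(w',h)\le n^2Q^{3k}2^{-E/4}=o(1),$$
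using (2).

By Step 2, $\tau\in\mathcal G(z,w,Y)$. We may therefore assume that this triple is not deficient. At scale $z$, inequality (7) gives
$$C_\emptyset(h)\ge\frac{\mu^Y|\mathcal G(z,w,Y)|}{3z}\ge\frac{2^{-E/4}\zeta_Y}{9z}\ge\frac{2^{E/4}}9 .$$
Hence $\phi(s,w,h)=1-o(1)$. ∎

### 4.3 Short Seeds

**Corollary 4.3.** *Suppose that, under the irregular distribution, $\Pr[\tau\in\mathcal T]\ge0.9-o(1)$ and $f$ is thin with probability at least $1-2^{-n}$. Then both conclusions of Theorem 2.1 hold.*

*Proof.* Conclusion (b) follows from Proposition 3.3 and Lemma 2.3. By Proposition 4.2, true outputs are accepted with probability at least $0.89-o(1)$. By Proposition 3.4, the model's outputs are accepted with probability at most $1/2+o(1)$. ∎

*Proof of Theorem 2.1 when $N\le cn^{3/2}/\log n$.* Let $\mathcal T$ contain all transcripts. For sufficiently small $c$, we have $N\le mk/32$. By (2) and (5), every $f$ satisfies
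$$Z_W(w,f)\le2^NQ^k\big(q2^{-3m/4}\big)^{|W|}\le2^{mk/16-m|W|/4}.$$
Thus every $f$ is thin, and Corollary 4.3 applies. ∎

## 5 Barriers to Making Few Calls

We now assume $q\log T\le cn^{3/2}/\log n$, and let $N_0=mk/32$. Since $T\ge n$, choosing $c$ small makes $q\log(QT)$ as small a constant fraction of $N_0$ as we need.

**Popular outputs.** Let $S$ be a set of point–label pairs, with distinct points and distinct labels. Let $W$ be a set of labels that do not occur in $S$. Write $K(w,S,W)$ for the number of transcripts with output $w$ that contain all calls in $S$ and all labels in $W$. Call $(w,S,W)$ *popular* if
$$2^{-m(q-|S|-|W|)}K(w,S,W)>2^{N_0+m|W|/2}. \tag{8}$$
Let $\mathcal T$ consist of the transcripts that are not counted by any popular triple. Let $\vartheta$ be the fraction of transcripts that lie in $\mathcal T$, averaged over $s$.

Both distributions on $f$ used below are invariant under permutations of the labels. Conditioned on having distinct labels, the true transcript is therefore uniform. Hence $\Pr[\tau\in\mathcal T]=\vartheta-o(1)$ under either distribution.

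### 5.1 When Few Transcripts Are Popular

**Lemma 5.1.** *For this family $\mathcal T$, an irregular $f$ is thin with probability at least $1-2^{-n}$.*

*Proof.* Fix $s,w,W$, and let $t=4Q$. Expand $\mathbb E[Z_W(w,f)^t]$ as a sum over tuples of explanations $e_1,\dots,e_t$. Given $\mu$, a consistent tuple contributes one factor $\mu(u)$ for each free or pinned occurrence of a label $u$, and one for each distinct checked call $(x,u)$.

Fix $e_1,\dots,e_{j-1}$, and classify $e_j$ by two sets:

- $S$, its checked calls that were also checked in an earlier explanation;
- $W'$, its labels outside $S$ that belong to $W$ or occur in an earlier explanation.

There are at most $(tq+1)^{2q}$ classes, and $W\subseteq W'$.

Calls in $S$ contribute no new factor. By (5), each label in $W'$ contributes at most $2^{-3m/4}$. Every remaining label $u$ occurs here for the first time, and we bound its factor by $2^{r_u-m}$. Across the whole tuple these last bounds are independent, and each has mean at most $n2^{-m}$.

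A nonempty class contains a transcript of $\mathcal T$, so its triple $(w,S,W')$ is not popular. Each transcript has at most $2^q$ choices of free labels. The sum of the factors over one class is therefore at most
$$2^qK(w,S,W')\,(n2^{-m})^{q-|S|-|W'|}\,2^{-3m|W'|/4}\le(2n)^q2^{N_0-m|W|/4}.$$
Summing successively over $e_t,\dots,e_1$ gives
$$\mathbb E[Z_W(w,f)^t]^{1/t}\le2^{N_0+O(q\log Q)-m|W|/4}\le\tfrac12\cdot2^{mk/16-m|W|/4}.$$

By Markov's inequality, the thinness bound fails at $(s,w,W)$ with probability at most $2^{-4Q}$. Only sets with $|W|\le q$ matter, so there are at most $2^{3Q}$ triples to consider. ∎

If $\vartheta\ge0.9$, Theorem 2.1 now follows from Corollary 4.3.

### 5.2 When Many Transcripts Are Popular

**Lemma 5.2.** *If $\vartheta<0.9$, then both conclusions of Theorem 2.1 hold.*

*Proof.* Let $\mu$ be uniform on a uniformly random set $\Sigma_0$ of $2^{m/2}$ labels. Put $B_0=QT^3$ and $z=n(1+B_0)^q$. Define
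$$P(w,g)=\sum_{\tau\text{ with output }w}\ \prod_{i=1}^q\big(\mathbf 1[g(x_i)=y_i]+B_0\mu(y_i)\big),$$
where the sum ranges over all transcripts. We use the rule
$$\phi(s,w,g)=\frac{P(w,g)}{z+P(w,g)}.$$

*Stability.* An insertion of $u$ changes at most one factor in each product. That factor is at least $B_0\mu(u)$, and it increases by at most $Q\mu(u)$ in expectation. So $P$ increases by at most a $Q/B_0=T^{-3}$ fraction in expectation. The rule is therefore stable everywhere, and Lemma 2.3 gives (b).

*The model's outputs.* For each seed, sum over the answers one call at a time. This gives $\sum_wP(w,h)\le2^N(1+B_0)^q$. Thus $\sum_w\phi(s,w,h)\le2^N/n$, and the model is accepted with probability $o(1)$.

*True outputs.* Let $H$ be the set of strings $w$ that have a popular triple $(w,S,W)$ in which $f$ agrees with $S$ and $W\subseteq\Sigma_0$. For a fixed popular triple, these two conditions hold with probability at most
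$$2^{-m|S|-m|W|/2}\le2^{-N_0-mq}K(w,S,W),$$
by (8). There are at most $2^{N+mq}$ transcripts, and each is counted by at most $3^q$ triples. Hence $\mathbb E|H|\le3^q2^{N-N_0}$.

With probability at least $0.1-o(1)$, the true computation is a transcript outside $\mathcal T$ that agrees with $h$. Its output then lies in $H$.

For each $w$, the quantity $P(w,h)$ is at least the number of seeds whose transcript agrees with $h$ and outputs $w$. So the probability that the preceding event occurs and also $P(w,h)\le nz$ is at most
$$2^{-N}nz\,\mathbb E|H|\le n^2\big(3(1+B_0)\big)^q2^{-N_0}=o(1).$$
Whenever $P(w,h)>nz$, we have $\phi=1-o(1)$. The expected advantage is therefore at least $0.1-o(1)$, proving (a). ∎

This completes the proof of Theorem 2.1.
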